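# A Dichotomy for Bijective String Re-writing Kernels with Single-Character Wildcards

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-gram bijective string re-writing kernel (kb-SRK) of Bu, Li and Zhu sums over all reorderings of single-character wildcards, and is nevertheless computable in polynomial time. We show that it is an isolated exception. Restrict the reorderings by any finite set of forbidden patterns, let the alphabet and the window size be part of the input, and assume FPT ≠ #W[1]. Then the kernel can be computed exactly in polynomial time if and only if either nothing is forbidden or the allowed reorderings have bounded width, that is, binary parse trees of bounded fan-out. The lower bound also holds for every computable weighting of the reorderings, even a signed one, whose support avoids some pattern and has unbounded width.

## 1 Introduction

A model of sentence re-writing must decide which changes of word order to allow, and must then sum over them efficiently. The usual method is dynamic programming. It applies when every allowed reordering has a parse tree whose constituents consist of boundedly many spans.

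Bu et al. (2012) found a different method. Their kb-SRK counts the re-writing rules shared by two pairs of strings, where each wildcard stands for one word and the wildcards may be permuted arbitrarily. The sum over permutations collapses to a product formula, and no tree is needed. They also observed that the efficiency of a string re-writing kernel depends on its rule set.

The question is how far this second method reaches. One would like to exclude implausible reorderings without returning to trees. The hardness of individual reorderings does not decide the matter, because kb-SRK contains all of them and is easy.

In this paper we answer the question for every restriction given by finitely many forbidden patterns. We consider exact computation with bijective single-character wildcards, where the alphabet and the window size belong to the input. Unless FPT = #W[1], *kb-SRK is the only polynomial-time kernel in this family whose reorderings have unbounded width*. All kernels in the family with bounded width are polynomial. Moreover, once a pattern is forbidden, no computable choice of weights with support of unbounded width restores tractability.

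The difficulty is that we know almost nothing about the allowed reorderings, so we cannot design gadgets for them by hand. We derive the gadgets algebraically. A forbidden pattern prevents wildcards from commuting freely, and we turn the resulting non-zero commutators into equality tests.

## 2 Related Work

String kernels compare two strings through common subsequences or inexactly matching substrings (Lodhi et al., 2002; Leslie and Kuang, 2004). Moschitti and Zanzotto (2007) compared pairs of parsed texts. Bu et al. (2012) introduced string re-writing kernels and gave the polynomial algorithm for kb-SRK. Gleize and Grau (2015) added lexical types to the rules. These works give algorithms for particular rule sets.

In machine translation, Wu (1997) introduced inversion transduction grammars as a tractable model of reordering. Satta and Peserico (2005) proved hardness results for synchronous grammars given as input, and DeNero and Klein (2008) for weighted phrase alignment. In our problem the input contains no grammar, phrase table or weights. It consists of four strings and a window size.

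The width we use is, up to constant factors, that of Ahal and Rabinovich (2008), who related it to the treewidth of a permutation. Berendsohn et al. (2021) and Jelínek et al. (2021) proved lower bounds for counting the occurrences of one given pattern. The latter work treats patterns from classes with the long path property. A kernel instead sums over all allowed patterns, and we assume no such structural property. Our result is similar in spirit to the dichotomy of Focke and Roth (2022) for counting induced subgraphs with a hereditary property.

Our upper bound follows the method of Courcelle (1990), with a balanced splitting argument in the style of Robertson and Seymour (1995). The lower bound is the main contribution. It uses the induced wall theorem of Korhonen (2023) and the standard straightening of products by commutators (see Reutenauer, 1993).

## 3 Re-writing Kernel with Reordering Constraints

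Let Σ be an infinite set of characters. A *rule* r = (β_s, β_t, τ) of window size k consists of two patterns β_s, β_t ∈ (Σ ∪ {?})^k and a bijection τ between their wildcards. It *matches* a pair of k-grams if the pair is obtained by replacing each wildcard with one character, aligned wildcards receiving the same character.

Suppose that r has i wildcards in each pattern. Its *reordering* π_r is the permutation of {1, …, i} such that the j-th source wildcard is aligned with the π_r(j)-th target wildcard. Fix a rational λ ∈ (0, 1]. Let φ_r(s, t) be λ^i times the number of k-gram pairs of (s, t) that r matches. For a rational-valued function ω on permutations, define

$$K^\omega_k((s_1,t_1),(s_2,t_2))=\sum_r \omega(\pi_r)\,\phi_r(s_1,t_1)\,\phi_r(s_2,t_2).\tag{1}$$

This is a positive semidefinite kernel when ω ≥ 0, and it is kb-SRK when ω = 1. We write $K^C_k$ when ω is the indicator of a set C, and $K^\omega_{k,i}$ for the part of (1) coming from rules with i wildcards. The input consists of k and the four strings, whose maximum length is n.

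We view a permutation as a set of *points* with two linear orders, one on the *source side* and one on the *target side*. It *contains* σ if some subset of its points forms σ. A *finitely based class* is the set Av(B) of permutations containing no member of a finite set B.

A *run* of a set of points is a maximal interval of that set on one side. A *decomposition* of a permutation is a rooted binary tree whose leaves are its points. The permutation has *width* at most w if, in some decomposition, the points below each node form at most w runs on the two sides together. Deleting points does not increase the width.

We assume FPT ≠ #W[1]. Equivalently, the q-cliques of an N-vertex graph cannot be counted in time f(q)N^{O(1)} for any computable f (Flum and Grohe, 2004).

**Theorem 1.** *Let C be a finitely based class.*

*(a) If C has bounded width or contains all permutations, then $K^C_k$ is computable in polynomial time.*

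*(b) Otherwise it is not computable in polynomial time, unless FPT = #W[1].*

The next theorem needs neither a finite basis nor closure under deletion.

**Theorem 2.** *Let ω be computable and vanish on all permutations containing a fixed permutation σ.*

*(a) If the support of ω has bounded width, then $K^\omega_{k,i}$ is computable in time f(i)n^{O(1)} for a computable f.*

*(b) Otherwise $K^\omega_{k,i}$ is #W[1]-hard with parameter i under parameterized Turing reductions, and $K^\omega_k$ is not computable in polynomial time unless FPT = #W[1]. Both statements hold even when (s₁, t₁) = (s₂, t₂) and all four strings have length k.*

The unrestricted case of Theorem 1(a) is due to Bu et al. (2012). Theorem 1(b) is a special case of Theorem 2(b). Section 4 proves the remaining upper bounds, and Section 5 proves Theorem 2(b).

**Example 1.** The reorderings of inversion transduction grammars form Av(2413, 3142). They have width at most 2, so their kernel is polynomial.

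**Example 2.** The class Av(321) forbids three mutually crossing alignments. It has unbounded treewidth (Jelínek et al., 2021), and hence unbounded width. The kernels of the nested classes Av(21) ⊂ Av(321) ⊂ Av(∅) are therefore easy, hard and easy, respectively.

## 4 Algorithm for Bounded Width

### 4.1 Transformation of Problem

We treat each of the at most n⁴ quadruples of k-grams separately. As in Bu et al. (2012), pair the two source k-grams position by position to obtain a list of *doubles*, and do the same for the target k-grams. A double is *identical* if its two characters are equal.

The rules matching both k-gram pairs correspond one-to-one to the partial matchings M between the two lists that join equal doubles and cover every non-identical double. We must sum ω(π_M)λ^{2|M|} over these matchings, where π_M is the permutation formed by M. A permutation can have many decompositions, so we first select a canonical one.

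Let w bound the width, and put w′ = 3w + 6. A *piece* is a non-empty permutation of width at most w whose two sides are cut into non-empty intervals, called *segments*, with at most w′ segments in total. A subset of a piece inherits as segments its maximal intervals inside the segments of the piece. A *split* is an ordered partition (Y, Z) of a piece into two pieces with these inherited segments.

**Lemma 1.** *Every piece X with at least two points has a split.*

*Proof.* Give each point a mass equal to the number of segments starting at it. The total mass is at most 3w + 6, and each point has mass at most 2. In a decomposition of width at most w, step from the root to its heavier child. Continue in this way until the current set Y has mass at most 2w + 4.

If the total mass exceeds 2w + 4, then Y has mass greater than w + 2. So in every case Z = X ∖ Y also has mass at most 2w + 4. The sets Y and Z have at most w and w + 2 runs, respectively. The number of inherited segments of a set is at most its number of runs plus its mass, hence at most w′. ∎

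The *canonical split* is the split for which the characteristic vector of Y, read in source order, is lexicographically least.

### 4.2 Computing the Kernel

Regard a piece as a logical structure with two orders and a unary predicate for each segment. Membership in the finitely based class C is a first-order property. So is the statement that a marked subset Y gives the canonical split. Indeed, every competing subset is a union of at most w′ source intervals, and we can quantify over their endpoints.

Fix a quantifier rank sufficient for both statements. The *type* of a piece is the set of sentences of that rank which it satisfies. There are finitely many types.

A *scheme* specifies how the segments of two pieces Y and Z are interleaved and grouped into the segments of a piece X with split (Y, Z). There are finitely many schemes. We use the Feferman–Vaught theorem (see Makowsky, 2004): if a structure is defined by fixed quantifier-free formulas in the marked disjoint union of two structures, then its type depends only on their types. Thus the scheme and the types of Y and Z determine the type of X, and also whether the split is canonical. This finite table depends only on C.

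A *placement* of a piece maps its two sides, in strictly increasing order, into the two lists of doubles. Each point must receive equal doubles. Only identical doubles may lie between consecutive points of a segment. The *frame* of a placement lists the spans of its segments.

For each type θ of pieces in C, each frame F and each j ≤ k, let A[θ, F, j] count the placed pieces with this type and frame and with j points. The entries with j = 1 are immediate. For j > 1, sum the products

$$A[\theta_Y,F_Y,j']\;A[\theta_Z,F_Z,j-j']$$

over all 1 ≤ j′ < j and all types, frames and schemes such that:

1. the spans of F_Y and F_Z are disjoint and ordered as the scheme prescribes;
2. grouping them by the scheme gives F, and the gaps inside each group contain only identical doubles;
3. the resulting type is θ and the split is canonical.

By Lemma 1, each placed piece is counted exactly once.

The required non-empty matchings are the placed pieces with one segment on each side and only identical doubles outside the two spans. We add their counts with weights λ^{2j}, and treat the empty matching separately. There are k^{O(w)} frames, and all numbers have polynomially many bits. This proves Theorem 1(a).

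For Theorem 2(a), replace types by isomorphism classes of pieces with at most i points, and include ω in the final sum. The table of canonical splits is then found by exhaustive search, in time depending only on i.

## 5 Hardness for Unbounded Width

From now on the support of ω has unbounded width and avoids σ. Put b = |σ|, so that b ≥ 2. We define algebraic objects called certificates, prove that they exist, and use them to count cliques.

### 5.1 Definition

Treat the points of a finite set P as non-commuting variables. An *ordering* of P is a word using each point once. An *expression* is a rational linear combination of orderings.

A source ordering u and a target ordering v determine a permutation. We denote its ω-value by ⟨u, v⟩. Extending bilinearly gives the *value* ⟨E_s, E_t⟩ of two expressions. The forbidden pattern will be used only through the following fact.

**Vanishing principle.** Suppose that b points have the same relative order in every word of the expression on one side. Then there is an order of these points such that the value is zero whenever every word on the other side lists them in that order. It is the order that makes them form σ.

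Write [X, Y] = XY − YX and X ∘ Y = XY + YX. A *bracket* is

$$[X_0,X_1,\dots,X_d]=[\cdots[[X_0,X_1],X_2],\dots,X_d],\qquad d\ge 0 .$$

By repeated use of the Jacobi identity

$$[X,[Y,Z]]=[X,Y,Z]-[X,Z,Y],\tag{2}$$

the commutator of two brackets is a linear combination of brackets in all their entries.

A *link* has the form [p₀, p₁, …, p_d] or [p₀ ∘ p′, p₁, …, p_d], with distinct points. Its *leading point* is p₀. In the second form, p₀ and p′ are *glued*. A *hub* is a bracket [B₀, …, B_d] of links on disjoint sets of points. A single point is a link, and a single link is a hub.

A *certificate of order q* is a pair of expressions E_s, E_t on a set P, each written as a product of hubs, with the following properties.

- **(C1)** ⟨E_s, E_t⟩ ≠ 0.
- **(C2)** No point is glued on both sides.
- **(C3)** There are distinct hubs H₁, …, H_q and sequences of links T₁, …, T_q, in which no link is used twice, such that consecutive links of a sequence share a point and every H_i has an entry from every T_j.

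### 5.2 Constructing Certificates

**Theorem 3.** *There is a certificate of every order q ≥ 2.*

Start with the two orderings of a permutation π of sufficiently large width with ω(π) ≠ 0. We repeatedly replace part of one expression, always keeping the value non-zero.

#### 5.2.1 Forming Units

The first step places almost every point in a small commutator while roughly preserving the two orders. Put m = b².

**Lemma 2.** *There is a pair of expressions of non-zero value, each a product of brackets of points, called units, such that:*

1. *every unit has at most m points;*
2. *at most 2m units are single points;*
3. *every union of consecutive units on one side has at most 2m + 1 runs in the original order of that side.*

*Proof.* Sweep the source ordering from left to right. Maintain an expression of the form

(finished units) · (buffer word) · (unread suffix).

Read points into the buffer until it holds b points. By the vanishing principle, some rearrangement of the buffer has value zero. The present one does not, so the value changes under an adjacent transposition in some arrangement. We can therefore replace the buffer by an expression u[p, p′]v of non-zero value.

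Consider all replacements uUv of non-zero value in which u and v are words and U is a bracket of at least two buffer points. Choose one with u shortest. If u ended in a point a, then aU = Ua − [U, a] would give a shorter choice. Hence u is empty. Declare U finished and continue with the buffer v. When the input is exhausted, make each remaining buffer point a unit.

Now sweep the target ordering in the same way, with a buffer of size m. Source units have at most b points, so a full buffer contains b points from different source units. Their relative source order is fixed, and the vanishing principle applies again.

Statements 1 and 2 follow. On either side, the union of an initial sequence of units is a prefix of the original ordering with at most m points removed. A union of consecutive units therefore differs from an original interval in at most 2m points. This gives statement 3. ∎

Let Γ be the graph whose vertices are the units of both sides. Two units are adjacent if they are consecutive on one side, or lie on opposite sides and share a point. Its maximum degree is at most m + 2.

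**Lemma 3.** *If Γ has treewidth g, then π has width at most 2(g + 2)(2m + 1) + 2(g + 1)m.*

*Proof.* Take a tree decomposition of Γ with bags of size at most g + 1. For each point, attach a new leaf whose bag consists of its two units. By duplicating bags, make the tree rooted with at most two children per node.

Fix a node, and let X be the set of points whose leaves lie in its subtree. A unit outside its bag occurs either only inside that subtree or only outside it. Accordingly, all or none of its points belong to X. Two adjacent units outside the bag behave alike.

On each side, X thus consists of at most g + 2 ranges of consecutive units and at most (g + 1)m further points. Lemma 2 gives the stated bound on its runs. Pruning the tree to the point leaves and suppressing nodes with one child gives a decomposition of π. ∎

#### 5.2.2 Finding Wires

A path in Γ divides into maximal subpaths lying on one side. We call them its *lines*. Each line is a range of consecutive units.

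**Lemma 4.** *If the width of π is sufficiently large in terms of b and q, there are q disjoint ranges I₁, …, I_q of units on one side and qb^q vertex-disjoint paths in Γ, called wires, such that:*

1. *every unit on a wire has at least two points;*
2. *the only edges of Γ between units on wires are the edges of the wires;*
3. *every wire has a line inside every I_j, and every line is contained in or disjoint from every I_j.*

*Proof.* Delete the single-point units. By Lemmas 2 and 3, the remaining graph has arbitrarily large treewidth. Korhonen (2023, Corollary 1) proved that, for fixed maximum degree, a graph of sufficiently large treewidth contains as an induced subgraph a wall of any prescribed size, possibly subdivided, or the line graph of such a wall.

In that wall, take every second interior horizontal path and every second interior vertical path. Each chosen horizontal path shares an edge with each chosen vertical path. In the line graph case, pass to the edge sets of these paths. In both cases we get arbitrarily large families 𝒫 and 𝒬 of paths in Γ. Each family separately is vertex-disjoint and satisfies statements 1 and 2, and every member of 𝒫 meets every member of 𝒬.

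Put a = 2q + 1, c = qb^q + 2q and $J=a\binom{ac}{c}$. Keep exactly ac paths in 𝒫 and c·2^J paths in 𝒬. List all source units in order, followed by all target units in order. Cut this list into intervals, closing the current interval as soon as it meets c paths of 𝒫.

If at least J intervals are closed, then a of them meet the same c paths of 𝒫. Otherwise there are at most J intervals, each meeting at most c paths of 𝒫. Each path of 𝒬 then meets at least a intervals, since it meets all ac paths of 𝒫. Some c paths of 𝒬 meet exactly the same intervals.

In either case, c paths from one family all meet the same a intervals. At most one interval contains units of both sides, so q of these intervals lie on a common side. Each of their 2q boundaries is crossed by at most one line. Discard the paths containing these lines, and keep qb^q of the others. ∎

#### 5.2.3 Turning Wires into Links

The next lemma joins a new point z to a set R of points reached earlier, while controlling which points are glued.

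**Lemma 5.** *Let F be a linear functional on the expressions on a set L. Let z ∈ L, R ⊆ L ∖ {z} and r ∈ R. Suppose that F(u[z, c]v) ≠ 0 for some point c and words u, v. Then F(u′Bv′) ≠ 0 for some words u′, v′ and some link B such that B contains z and a point of R, and neither z nor any point of R ∖ {r} is glued in B.*

*Proof.* If c ∈ R, take B = [z, c]. Otherwise treat U = [z, c] as one letter. Among the orderings of U and the other points on which F is non-zero, choose one with the fewest letters between r and U. Reversing all words changes a link only by a sign, so we may assume that this ordering is

$$u\;r\,a_1\cdots a_d\,U\;v .$$

Then F vanishes on every ordering with fewer than d letters between r and U. There are three cases.

(1) Suppose that d = 0. We have

$$2\,rU=-[z,c,r]-[r\circ c,\,z]-[z,r]\,c-c\,[z,r].$$

One of the four terms, placed between u and v, has non-zero F-value. Each has the required form, since c ∉ R.

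(2) Suppose that d ≥ 1 and a₁ ∈ R. Take B = [z, c, a_d, …, a₁], and expand urBv while keeping U intact. One term is the chosen ordering multiplied by (−1)^d. Every other term has fewer than d letters between r and U. Hence F(urBv) ≠ 0.

(3) Suppose that d ≥ 1 and a₁ ∉ R. Expand

$$u\,[\,ra_1,\;a_2,\dots,a_d,\;U\,]\,v,$$

where the first entry of the bracket is the product ra₁. One term is the chosen ordering. In every other term, either U is to the left of r and only some of a₂, …, a_d separate them, or U is to the right of r and some a_j has moved to the left of r. All these terms vanish under F. The displayed expression therefore has non-zero F-value.

Now substitute 2ra₁ = [r, a₁] + r ∘ a₁, and apply (2) to the last entry U. This writes the bracket as a linear combination of links containing r and z, in which only r and a₁ can be glued. One of these links has the required property. ∎

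Consider a wire with lines L₁, …, L_d, each identified with its set of points. For j < d, choose a point z_j shared by the last unit of L_j and the first unit of L_{j+1}. We process the lines in order. The product of the units of L_j will be replaced by an expression uB_jv, where B_j is a link and u, v are words. For j < d, the link B_j will contain z_j unglued.

For L₁, expand the product into words and keep one of non-zero value. Let B₁ be the single point z₁.

For 1 < j < d, let F(X) be the value obtained when X replaces the product of the units of L_j. We claim that F(u[z_j, c]v) ≠ 0 for some u, c, v. Otherwise the F-value of a word would depend only on the word obtained by erasing z_j. Erasing z_j means substituting 1 for it. This sends the unit containing z_j to zero, because that unit is a bracket of at least two points. The current value would then be zero, a contradiction.

Let R be the set of points of L_j that occur in B_{j−1}, and put r = z_{j−1} and z = z_j. We have z ∉ R because L_{j−1} and L_{j+1} are disjoint. Lemma 5 supplies B_j, which shares a point with B_{j−1}.

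For L_d, keep a word of non-zero value and let B_d be the single point z_{d−1}.

Process all wires in this way. Then expand the remaining units and keep a term of non-zero value. Both expressions are now products of links, where each point outside the B_j counts as a link by itself.

We check (C2). Suppose that a point is glued on both sides. Its two original units lie on wires and are adjacent in Γ. By statement 2 of Lemma 4, they lie in consecutive lines L_{j−1} and L_j of one wire. The point is glued in B_{j−1}, so it belongs to R ∖ {r} when L_j is processed. It is therefore not glued in B_j, a contradiction.

#### 5.2.4 Forming Hubs

By statement 3 of Lemma 4, the points of each I_j now form a consecutive product of links. For each wire, designate the link obtained from one of its lines inside I_j.

Process I₁, …, I_q in turn. Replace the product for I_j by a product of hubs on the same links, with non-zero value and with as few hubs as possible. Exchanging two adjacent hubs changes such a product by a term containing their commutator. By (2), this term is a linear combination of products with fewer hubs, so its value is zero. Consequently all orders of the chosen hubs have the same non-zero value.

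We claim that the designated links of I_j lie in fewer than b hubs. Otherwise take b designated links in different hubs. They belong to different wires. Each wire has more than one line, since q ≥ 2. Thus each of these links shares a point with a link of its own wire on the opposite side.

The opposite expression is still a product of links, so these b points have a fixed relative order there. By ordering the hubs suitably, we can give the points any relative order on the present side. The vanishing principle then yields value zero, a contradiction.

For each wire, record the hub that contains its designated link in each I_j. There are at most b^q possible records and qb^q wires, so q wires have the same record. Their sequences of links and the q recorded hubs satisfy (C3). No new point has been glued, and the value is non-zero. Regarding every remaining link as a hub completes the proof of Theorem 3. ∎

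### 5.3 Counting Cliques with the Kernel

#### 5.3.1 Transformation of Problem

We pass through a *selection problem*. There are ℓ points, each with a list of *options*. An option consists of a source coordinate, a target coordinate and a weight in {±1, ±2}. The coordinates on each side are linearly ordered. Every list must have a *private side*, on which none of its coordinates is used by another list.

A *selection* takes one option from each list, with pairwise distinct coordinates on each side. It determines a permutation. Let Z be the sum, over all selections, of the ω-value of this permutation times the product of the weights.

**Lemma 6.** *Z can be computed with 4^ℓ times polynomially many arithmetic operations and evaluations of $K^\omega_k((s,t),(s,t))$, where |s| = |t| = k is polynomial in the number of options. The same holds with $K^\omega_{k,\ell}$ in place of $K^\omega_k$.*

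*Proof.* Divide each list into its positive and negative options, and duplicate the options of weight ±2. By multilinearity, Z is a signed sum of 2^ℓ instances with all weights 1.

If several options of a list share a coordinate on its private side, replace that coordinate by consecutive distinct ones. This preserves Z, since a selection uses only one option of the list. Every option now has a private coordinate used by no other option.

Take a subset S of the lists and an integer h ≥ 1. Replace each option in these lists by h copies that have consecutive private coordinates and keep the other coordinate. Form the bipartite graph whose edges are these copies and whose vertices are their coordinates. Every edge has an end of degree one, so every component is a star.

Give each star its own character. Read the characters along the two sides to obtain s and t, and pad with distinct new characters to a common positive length k. A source position and a target position carry the same character exactly when they are joined by an edge. The rules matching (s, t) thus correspond to the matchings of the graph. Therefore

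$$K^\omega_k((s,t),(s,t))=\sum_M\omega(\pi_M)\,(\lambda^2h)^{|M|},\tag{3}$$

where M ranges over the sets of options from the lists in S with pairwise distinct coordinates on each side.

The degree of (3) in h is at most the number of options. Interpolation yields the sum of ω(π_M) over |M| = ℓ. The same sum is obtained directly from $K^\omega_{k,\ell}$ with h = 1. Inclusion–exclusion over S keeps exactly those M that meet all ℓ lists, and these are the selections. ∎

#### 5.3.2 Encoding a Certificate

Suppose that a point is offered two coordinates with opposite weights. The two contributions cancel unless another point lies between them. In this way a commutator can test whether two points have chosen the same region.

Fix one side of a certificate, and number the hubs of its product from left to right. Suppose that a point lies in entry B_j of the i-th hub [B₀, B₁, …]. Give it two labels h, v ∈ {1, …, N}, the first for its hub and the second for its link. Its *zones* are the tuples

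$$(i,\;h,\;\varepsilon j,\;v),\qquad \varepsilon=\pm1,$$

where only ε = 1 is used if j = 0. A coordinate is a zone followed by an *offset*, and coordinates are ordered lexicographically. The offsets and weights depend on the role of the point in its link.

| Role | Offsets | Weights |
|---|---|---|
| leading point p₀ | 0 | ε |
| glued partner p′ | −1/2, 0, 1/2 | 1, −2, 1 |
| p_d with d ≥ 1 | −d, d | −1, 1 |

Table 1: Coordinates of a point within a zone.

**Lemma 7.** *Fix the labels of all points. For every choice of pairwise distinct coordinates, multiply the resulting ordering by the product of the weights, and add the results. If the h-labels agree within every hub and the v-labels agree within every link, the sum is the expression of the certificate on this side. Otherwise the sum is zero.*

*Proof.* First fix all zones and sum over the offsets. Points of different links never share a zone. Suppose that some point of a link is outside the zone of the leading point, and take the first such point in the order p′, p₁, p₂, …. Every other point in its zone comes later in this order and has an offset of larger absolute value. All offsets of the chosen point therefore give the same ordering. Their weights add to zero, so the contribution vanishes.

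We may thus assume that each link occupies a single zone. In particular, the labels of its points agree. A glued partner cannot take offset 0, which is occupied by p₀, and its other two offsets give p₀ ∘ p′. Each later point goes to the right of all earlier ones with weight 1, or to their left with weight −1. The sum over offsets is therefore the link itself, multiplied by ε.

Now sum over the signs ε. Suppose that some entry of a hub has an h-label different from that of B₀, and take the first such entry B_j. Every other entry with the same h-label as B_j has a larger index. Hence no link lies between the two zones of B_j, and its two contributions cancel.

If instead all h-labels in the hub agree, each B_j with j ≥ 1 goes to the right of all earlier entries with weight 1, or to their left with weight −1. This produces the hub. Finally, the first component of the coordinates puts the hubs in the order of the product. ∎

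#### 5.3.3 The Reduction

Let G be a simple graph on {1, …, N}, and take a certificate of order q ≥ 2. Introduce a variable with values in {1, …, N} for every hub and every link on each side. A hub with a single entry and that entry have separate variables. Impose the following constraints.

1. Hubs other than H₁, …, H_q, and links outside T₁, …, T_q, have value 1.
2. Consecutive links of each T_j have equal values.
3. For every i and j, fix an entry of H_i that belongs to T_j. Its value equals the value of H_i if i = j, and is adjacent to it in G if i ≠ j.

In a solution, all links of T_j carry the value of H_j, and the values of H₁, …, H_q are pairwise adjacent. The solutions therefore correspond one-to-one to the ordered q-cliques of G.

Each point is associated with four variables, namely its hub and its link on each side. By (C3), every constraint involves only variables associated with a single point. Assign the constraint to such a point.

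The list of a point is formed as follows. For every choice of its four labels that satisfies its assigned constraints, include every pair of a source coordinate and a target coordinate from Section 5.3.2. The weight of the option is the product of the two weights.

Two lists share a coordinate on a side only if their points are glued together on that side. By (C2), every list has a private side and every weight lies in {±1, ±2}. We have obtained an instance of the selection problem.

Once the labels of all points are fixed, the coordinates on the two sides are chosen independently. By Lemma 7 and bilinearity, the labels contribute ⟨E_s, E_t⟩ if they define a single assignment of the variables, and zero otherwise. Hence

$$Z=\langle E_s,E_t\rangle\cdot q!\cdot\#\{q\text{-cliques of }G\}.\tag{4}$$

By (C1), we can recover the number of cliques from Z.

### 5.4 Time Complexity

Since ω is computable, properties (C1)–(C3) are decidable. By Theorem 3, exhaustive search finds a certificate of order q. The search time and the number ℓ of points are bounded by computable functions of q.

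Each list has O(N⁴) options. Lemma 6 and (4) therefore count the q-cliques with f(q)N^{O(1)} operations and kernel evaluations, on strings of length f(q)N^{O(1)}. The exponents of N do not depend on q.

With evaluations of $K^\omega_{k,\ell}$, this is a parameterized Turing reduction from counting cliques. With a polynomial-time algorithm for $K^\omega_k$, it counts cliques in time f′(q)N^{O(1)} for a computable f′, so that FPT = #W[1]. This proves Theorem 2(b), and with it Theorem 1(b). ∎

## 6 Conclusion

We have classified the bijective string re-writing kernels with single-character wildcards whose reorderings are defined by finitely many forbidden patterns. Assuming FPT ≠ #W[1], they can be computed in polynomial time for only two reasons. Either the reorderings have parse trees of bounded fan-out, or they are unrestricted and the product formula of Bu et al. applies. Once a pattern is forbidden, the lower bound holds for every computable weighting with support of unbounded width.

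The lower bounds concern exact computation with an unbounded alphabet and window size. They do not address approximation or fixed alphabets.
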